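# How much time order does the jackknife need? Debiasing $Z$-estimators with sequentially collected data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent data, the jackknife estimates a smooth functional of a $d$-dimensional $Z$-estimand at the $\sqrt n$ rate even when $d$ exceeds $\sqrt n$. We study data collected sequentially by an unknown rule, so that the estimating function is only a martingale difference at the true parameter. We assume smoothness of order $s$, light conditional tails, and identification on every long time interval. We do not assume stationarity, stability or monotonicity. For $d\le n^{1-\kappa}$ with fixed $\kappa>0$, the minimax root mean squared error among estimators that use time order only through $J$ consecutive blocks is of order
$$n^{-1/2}+(d/n)^{s/2}+\sqrt{d/n}\;e^{-\Theta(J)}.$$
Thus, in the worst case, no permutation-invariant procedure improves on the plug-in estimator by more than a constant factor. Order $\log d$ blocks are necessary for the $\sqrt n$ rate, even in well-specified linear regression with Gaussian noise. The upper bound is attained by an ordered jackknife, which evaluates earlier estimating equations at estimates built from later data. It requires access to the estimating function and its Jacobian. It gives asymptotically valid confidence intervals of length $O_P(n^{-1/2})$ when $d=o(n^{1-1/s})$.

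## 1 Introduction

Many data sets are produced by a process that reacts to its own output. An experimenter changes the design after seeing early results, or an economic shock moves the next period's regressors. The analyst often does not know the rule behind these changes. The ordinary jackknife and bootstrap ignore the order in which observations arrived, and their block versions keep only a coarse record of it. This paper determines how much of that order is needed to remove bias in high dimensions.

Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal F_t)$, and suppose that $\theta^*\in\mathbb R^d$ satisfies
$$\mathbb E[h(Z_t,\theta^*)\mid\mathcal F_{t-1}]=0,\qquad t=1,\dots,n,\tag{1}$$
for a known $\mathbb R^d$-valued function $h$. The target is $\tau(\theta^*)$, for a known smooth real-valued function $\tau$. The conditional law of $Z_t$ is unknown and may change at every step.

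### 1.1 From independent to sequential data

For i.i.d. data, Lin, Su, Mou, Ding and Wainwright [Lin+24] showed that the plug-in $Z$-estimator generally needs $n\gg d^2$ for asymptotic normality. Its jackknife correction needs only $n\gg d^{3/2}$, up to logarithms. They left open the extension to sequentially collected data.

**The cost of ignoring order.** Call a possibly randomized estimator a *$J$-block estimator* if there is a fixed partition of $\{1,\dots,n\}$ into at most $J$ intervals such that permuting observations within intervals leaves the law of its output unchanged. The plug-in estimator, the delete-one jackknife, the ordinary bootstrap and cross-fitting with random folds have $J=1$. The half-panel jackknife [DJ15] has $J=2$.

Theorem 1 shows that every $J$-block estimator of one least-squares coefficient has worst-case error at least $c\sqrt{d/n}\,e^{-CJ}$, for all $d\le n$. This holds although the design is well conditioned at every step. If the regression is well specified with Gaussian noise, we obtain $c\,d^{1/4}n^{-1/2}e^{-CJ}$. In both cases, a bounded number of blocks loses the $\sqrt n$ rate whenever $d\to\infty$, however slowly.

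**An ordered jackknife.** Theorem 2 gives a matching upper bound for nonlinear estimating equations, under the conditions of Section 2.1 and for $d\le n^{1-\kappa}$. With order $\log d$ blocks, it attains $n^{-1/2}+(d/n)^{s/2}$, which is optimal even for i.i.d. data. With three derivatives, it yields valid inference when $d^{3/2}/n\to0$.

**Related work.** Classical theory for adaptive regression assumes that the design stabilizes [LW82], and Shen et al. [She+26] use a directional form of stability. Other approaches reweight estimating equations or influence functions, typically using known assignment probabilities [ZJM21, LKW23, Lei+26]. For linear models of growing dimension, Lin et al. [Lin+23] limit the number of adaptive coordinates, and Mikusheva and Sølvsten [MS23] correct for linear feedback over finitely many periods. Khamaru et al. [Kha+21] show that unrestricted adaptivity can inflate the normalized risk for one coordinate by a factor of at least order $d$. Their bound applies to all estimators, so it does not measure the value of time order.

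The closest predecessor of our construction is online debiasing for linear models [DMST18, DJM19], from which we take the idea of predictable weights that shrink a residual matrix. Deshpande et al. [DJM19] also exhibit the failure of a particular offline correction. Reversing time to obtain martingale errors appears in reverse experience replay [JKNN21].

For i.i.d. data, the rate $n^{-1/2}+(d/n)^{s/2}$ and corrections that are multilinear in independent estimates are developed in [KZ21, KL23, CK26]; see [BJNW26] for moment models. The jackknife formula we use goes back to Quenouille [Que56]. Our contributions are the dependence on $J$, and a construction that handles nonlinear, non-monotone equations under an unknown sampling rule.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{L^p}$ for moment norms, and $\mathbb E_t$ for expectation given $\mathcal F_t$. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable. Positive constants $c,C$ may change between lines and never depend on $n,d,J$.

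## 2 Main results

### 2.1 Regularity conditions and examples

Let $\Theta=\{\theta:\|\theta\|\le2\}$ and $\|\theta^*\|\le1$. Fix an integer $s\ge2$. Put $H_t(\theta)=\mathbb E_{t-1}h(Z_t,\theta)$, computed from a regular conditional distribution. For an interval $I$, let $h_I$ and $H_I$ be the averages of $h(Z_t,\cdot)$ and $H_t$ over $t\in I$. In addition to (1), we assume the following almost surely.

**($L$-smooth)** On $\Theta$, the derivatives of $\tau$ of orders $1,\dots,s-1$ have norm at most $L$, and $\nabla^{s-1}\tau$ is $L$-Lipschitz.

**($\sigma$-Tail)** The map $h(z,\cdot)$ is $s$ times continuously differentiable. There is a matrix $Q(z)$ with $d$ columns such that, for $\theta\in\Theta$ and $1\le k\le s$,
$$\big|\langle u_0,\nabla^kh(z,\theta)[u_1,\dots,u_k]\rangle\big|\le\prod_{i=0}^k\|Q(z)u_i\|.\tag{2}$$
With $Q_t=Q(Z_t)$, every unit vector $u$ satisfies
$$\mathbb E_{t-1}e^{\|Q_tu\|^2/\sigma^2}\le2,\qquad \mathbb E_{t-1}e^{|\langle u,h(Z_t,\theta^*)\rangle|/\sigma}\le2.$$

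**($\gamma$-Ident)** For every interval $I$ of length at least $n/\log^2n$ and every $\theta\in\Theta$, we have $\|H_I(\theta)\|\ge\gamma\|\theta-\theta^*\|$.

The product bound (2) is more structured than the tail condition in [Lin+24]. The identification condition does not require the averaged Jacobians to converge, or to be symmetric or definite.

**Example 1 (Adaptive regression).** Let $h(Z,\theta)=Xf(Y,\langle X,\theta\rangle)$, where the first $s$ derivatives of $f$ in its second argument are bounded. Then (2) holds with $Q=CX^\top$. The tail bounds hold if $X_t$ and $f(Y_t,\langle X_t,\theta^*\rangle)$ are conditionally sub-Gaussian. For least squares, ($\gamma$-Ident) says that averages of $\mathbb E_{t-1}X_tX_t^\top$ over long intervals have eigenvalues at least $\gamma$.

**Example 2 (Instrumental variables).** Let $h(Z,\theta)=U(Y-\langle X,\theta\rangle)$, with conditionally sub-Gaussian instruments $U_t\in\mathbb R^d$, regressors and errors. Take $Q$ with rows $U^\top$ and $X^\top$. Identification asks that long averages of $\mathbb E_{t-1}U_tX_t^\top$ have singular values at least $\gamma$. The first stage may drift in response to past outcomes.

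### 2.2 Non-asymptotic bounds and their consequences

#### 2.2.1 Lower bounds for block estimators

Consider least squares, $h(Z,\theta)=X(Y-\langle X,\theta\rangle)$, with target $\theta_1^*$. Let $\mathcal P$ contain all pairs of a parameter $\|\theta^*\|\le1$ and a process satisfying (1), ($\sigma_0$-Tail) with $Q=X^\top$, and
$$\mathbb E_{t-1}X_tX_t^\top\succeq \mathbf I/20\quad\text{for every }t.$$
Here $\sigma_0$ is a sufficiently large universal constant. Let $\mathcal P_G\subset\mathcal P$ be the subclass in which $Y_t-\langle X_t,\theta^*\rangle$ is $N(0,1)$ and independent of $(\mathcal F_{t-1},X_t)$. Both classes allow past errors to influence future regressors.

**Theorem 1.** *There are universal constants $c,C$ such that, for all $d\le n$ and every $J$-block estimator $\widehat\tau$,*

*(a)* $\displaystyle\sup_{\mathcal P}\|\widehat\tau-\theta_1^*\|_{L^2}\ge \frac c{\sqrt n}\big(1+d^{1/2}e^{-CJ}\big)$;

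*(b)* $\displaystyle\sup_{\mathcal P_G}\|\widehat\tau-\theta_1^*\|_{L^2}\ge \frac c{\sqrt n}\big(1+d^{1/4}e^{-CJ}\big)$.

The proof, in Section 3.1, builds one data set with two orderings. Each ordering is a valid sequential experiment, but the two experiments have different parameters.

Using more blocks does not by itself repair the usual corrections. For a probability vector $p$, let $\widehat\theta(p)$ solve $\sum_tp_th(Z_t,\theta)=0$.

**Proposition 1.** *For every $n,d$ and $M\ge1$, there is a linear problem satisfying Section 2.1 with universal constants and having the following property. Suppose $(c_k,p_k)_k$ is chosen independently of the data, with $\sum_kc_k=1$ and $\sum_k|c_k|\le M$. Then $\sum_kc_k\tau(\widehat\theta(p_k))$ has absolute bias at least $cM^{-1}\sqrt{d/n}$.*

This covers block bootstrap bias correction with any fixed block length, for which $M=3$. The proof is in Section 3.4.

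#### 2.2.2 Upper bounds for the ordered jackknife

Fix $\kappa\in(0,1)$, and set
$$K=s-1,\qquad \Lambda=\lceil4/\kappa\rceil,\qquad m=\lceil32\sigma^4/\gamma^2\rceil.$$
Take the full $K$-ary tree with leaves at depth $\Lambda+1$. Call its $N$ nodes at depths $1,\dots,\Lambda$ *inner*, and write $v1,\dots,vK$ for the children of $v$.

Given an integer $q\ge1$, let $B=\lfloor n/(2Nmq)\rfloor$. Cut the last $NmqB$ observations into blocks of length $B$. Group $m$ consecutive blocks into a *window*, and $q$ consecutive windows into a *segment*. Assign the segments to inner nodes in depth-first order: first a node, then its first child's subtree, then its second child's subtree, and so on. The remaining initial observations form a block $I_0$. There are $J=1+Nmq$ blocks in total.

*Step 1: pilot.* Let $\widehat\theta_0$ minimize $\|h_{I_0}\|$ over $\Theta$, breaking ties without using the order of the observations.

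*Step 2: predictable weights.* Within a segment, let $I_{ki}$ be block $i$ of window $k$, and put $A_{ki}=-\nabla h_{I_{ki}}(\widehat\theta_0)$. Starting from $\beta_0=1$ and $R_0=\mathbf I$, define
$$a_k=\min\Big\{\frac1{4m^2},\frac2{q\beta_{k-1}}\Big\},\qquad \beta_k=(1-a_k)\beta_{k-1},$$
$$W_{ki}=\frac{a_k}{m\sigma^4}R_{k-1}\sum_{i'<i}A_{ki'}^\top,\qquad R_k=R_{k-1}-\sum_{i=1}^mW_{ki}A_{ki}.\tag{3}$$
Replace $W_{ki}$ by zero if its norm exceeds $4/(q\sigma^2)$. For $t\in I_{ki}$, put $W_t=W_{ki}/B$. These weights are predictable and satisfy $\|W_t\|\le C/n$. The segment of node $v$ defines the map
$$\Psi_v(\theta)=\theta+\sum_{t\in\text{segment }v}W_th(Z_t,\theta).$$

*Step 3: jackknife backward in time.* For a function $F$, define
$$\mathcal JF(x_1,\dots,x_K)=\frac1{K!}\sum_{\emptyset\ne S\subseteq\{1,\dots,K\}}(-1)^{K-|S|}|S|^K\,F\Big(\frac1{|S|}\sum_{i\in S}x_i\Big).$$
For $K=2$, this is the half-sample jackknife. Set $\widetilde\theta_v=\widehat\theta_0$ at the leaves. At an inner node, let $\widetilde\theta_v$ be the projection onto $\Theta$ of $\mathcal J\Psi_v(\widetilde\theta_{v1},\dots,\widetilde\theta_{vK})$. Using the children of the root, output
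$$\widehat\tau_{\rm ord}=\mathcal J\tau(\widetilde\theta_1,\dots,\widetilde\theta_K).$$

The sampling rule can react to the error of an estimate built from earlier data. The leading error of an estimate built from later data, in contrast, is conditionally centered given the map into which it is inserted. This is why children come after their parent.

Let $w_t=K^{-1}W_t^\top\nabla\tau(\theta^*)$ on the segments at depth one, and $w_t=0$ elsewhere. Define the martingale sum
$$S_n=\sum_t\langle w_t,h(Z_t,\theta^*)\rangle.$$

**Theorem 2.** *Assume (1) and the conditions of Section 2.1. There are $c,C,n_0$, depending only on $(s,\kappa,L,\sigma,\gamma)$, with the following property. If $n\ge n_0$, $d\le n^{1-\kappa}$ and $q\le(\log n)^{3/2}$, then $\|S_n\|_{L^2}\le Cn^{-1/2}$ and*
$$\big\|\widehat\tau_{\rm ord}-\tau(\theta^*)-S_n\big\|_{L^2}\le C\Big\{n^{-1/2-\kappa/4}+(d/n)^{s/2}+\sqrt{d/n}\,e^{-cq}\Big\}.$$

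Section 3.2 contains the proof.

#### 2.2.3 The minimax rate

Define
$$\mathfrak M_J=\sup_{h,\tau}\ \inf_{\widehat\tau}\ \sup_{\theta^*,\,\mathbb P}\|\widehat\tau-\tau(\theta^*)\|_{L^2}.$$
The infimum is over $J$-block estimators. The suprema are over problems and processes satisfying (1) and Section 2.1 with fixed $(s,L,\sigma,\gamma)$.

**Corollary 1.** *Fix $L\ge1$, $\sigma\ge\sigma_0$ and $0<\gamma\le1/20$. For $n\ge n_0$, $d\le n^{1-\kappa}$ and every $J\ge1$,*
$$c\Big\{\frac1{\sqrt n}+\Big(\frac dn\Big)^{s/2}+\sqrt{\frac dn}\,e^{-CJ}\Big\}\le\mathfrak M_J\le C\Big\{\frac1{\sqrt n}+\Big(\frac dn\Big)^{s/2}+\sqrt{\frac dn}\,e^{-cJ}\Big\}.$$

In particular, $\mathfrak M_1\asymp\sqrt{d/n}$, and the plug-in estimator attains this rate. When $d\to\infty$ and $d=O(n^{1-1/s})$, the number of blocks needed for the $\sqrt n$ rate is of order $\log d$.

### 2.3 Asymptotic normality and confidence intervals

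The conditional variance
$$V_n=n\sum_t\mathbb E_{t-1}\langle w_t,h(Z_t,\theta^*)\rangle^2$$
is bounded by a constant $\bar V$ determined by $(s,\kappa,L,\sigma,\gamma)$, but it need not converge. Estimate it by $\widehat V=n\sum_t\langle\widehat w_t,h(Z_t,\widehat\theta_0)\rangle^2$, where $\widehat w_t$ uses $\nabla\tau(\widehat\theta_0)$ in place of $\nabla\tau(\theta^*)$.

**Corollary 2.** *Consider a sequence of problems satisfying (1) and Section 2.1 with fixed constants and $d=o(n^{1-1/s})$. Take $\kappa=1/s$. Choose $q\le(\log n)^{3/2}$ so that $\sqrt d\,e^{-cq}\to0$, with $c$ from Theorem 2. Write $T_n=\sqrt n\{\widehat\tau_{\rm ord}-\tau(\theta^*)\}$.*

*(a) For $\alpha\in(0,1)$, the interval*
$$\widehat\tau_{\rm ord}\pm\sqrt{\frac{1+\widehat V}{n}\log\frac{1+\widehat V}{\alpha^2}}$$
*has length $O_P(n^{-1/2})$ and asymptotic coverage at least $1-\alpha$.*

*(b) If $\zeta\sim N(0,1)$ is independent of the data, then $T_n+(\bar V-\widehat V)_+^{1/2}\zeta\Rightarrow N(0,\bar V)$.*

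*(c) If $V_n$ converges in probability to a positive constant, then $T_n/\widehat V^{1/2}\Rightarrow N(0,1)$.*

Part (a) uses Robbins' mixture boundary [Rob70]. Part (b) uses the classical device of completing a martingale's variance with independent noise.

## 3 Proofs

### 3.1 Proof of Theorem 1

The bound $c/\sqrt n$ follows from the two-point method in the i.i.d. Gaussian model. We may therefore assume that $d$ exceeds a large universal constant and that $J\le\log d$. Fix the estimator's partition, refining it if necessary to have exactly $J$ blocks.

**Lemma 1.** *Suppose that, for $\omega=\pm1$, one probability space carries a parameter $\theta^\omega$ and a data sequence. Suppose the law of the sequence given $\theta^\omega$ belongs to the model whenever $\|\theta^\omega\|\le1$. Assume that, with probability at least $1/2$:*

- *both parameters have norm at most one;*
- *the two sequences agree up to permutations within blocks;*
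- $|\theta^+_1-\theta^-_1|\ge2\eta$.

*Then the estimator's worst-case root mean squared error is at least $\eta/2$.*

*Proof.* Couple the two outputs to agree on this event. At least one output then has error at least $\eta$. For one of the two signs, this happens with probability at least $1/4$. Condition on its parameter. ∎

We also use the following elementary fact. For any variance $v>0$,
$$\mathbb P\big(|N(\delta,v)|<\delta/100\big)\le0.01,\tag{4}$$
because the density is at most $1/(2\delta)$ on $[-\delta/2,\delta/2]$.

#### 3.1.1 Proof of part (a)

**The design.** Let $b=120$, $v_j=\delta^2b^{2j}/d$ and $v=\sum_{j\le J}v_j$. Choose $\delta$ so that $v=c_0/(Jn)$, for a small universal constant $c_0$. Then
$$\delta\ge b^{-J}\sqrt{c_0d/(2Jn)},\qquad \delta b^J\le\sqrt{c_0}.\tag{5}$$
Draw independent $\Delta_j\sim N(0,v_j\mathbf I)$. Set $D_0=(\delta,0,\dots,0)$ and $D_j=D_{j-1}+\Delta_j$.

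Call block $j$ *regular* if $\|D_j\|\ge18\|D_{j-1}\|$. With probability at least $0.99$, all $j$ satisfy $\delta b^j/2\le\|\Delta_j\|\le2\delta b^j$. In that case $\|D_j\|\le3\delta b^j$, and every block is regular.

For a regular block, put
$$\Sigma_j=\mathbf I-3\frac{D_{j-1}D_j^\top+D_jD_{j-1}^\top}{\|D_j\|^2}+3\frac{\langle D_{j-1},D_j\rangle D_jD_j^\top}{\|D_j\|^4}.$$
Otherwise put $\Sigma_j=\mathbf I$. We always have $\|\Sigma_j-\mathbf I\|\le1/2$, and regular blocks satisfy
$$\Sigma_jD_j=D_j-3D_{j-1}.\tag{6}$$

Independently for each row $t$, draw a uniform label $\ell_t\in\{-1,0,1\}$ and a uniform $G_t\in\{\pm1\}^d$. In block $j$, let $X_t=G_t$ if $\ell_t\ne0$, and $X_t=\Sigma_j^{1/2}G_t$ otherwise. Define
$$g_{tk}=\begin{cases}0,&k<j,\\-3X_t,&k=j,\ \ell_t\ne0,\\3\Sigma_j^{-1}X_t,&k=j,\ \ell_t=0,\\-X_t,&k>j.\end{cases}$$

Under sign $\omega$, move the rows labelled $\omega$ to the front of their block, preserving relative order, and renumber. Call these rows *early* and the others *late*. Given the number of early rows, the late labels are independent and uniform on $\{0,-\omega\}$.

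**The responses.** Choose a universal $C_0$ such that $\|\sum_{t\le n}G_tG_t^\top\|\le C_0n$ with probability at least $0.99$. Let $T$ be the largest $t\le n$ with $\|\sum_{i<t}G_iG_i^\top\|\le C_0n$.

For $x\in\mathbb R^T$, write $g_k(x)=\sum_{t\le T}x_tg_{tk}$. The rows fall into at most $2J$ classes, within each of which $g_{tk}$ is a fixed matrix of norm at most five applied to $G_t$. Since $\|G_T\|^2=d\le n$,
$$\|g_k(x)\|^2\le50J(C_0+1)n\|x\|^2.$$
For small $c_0$, this gives $\sum_kv_k\|g_k(x)\|^2\le\|x\|^2/6$. Hence the quadratic form
$$\mathcal Q(a,x)=2v\|a\|^2+\|x\|^2-\sum_{k=1}^Jv_k\|a+g_k(x)\|^2$$
satisfies
$$\mathcal Q(a,x)\ge\tfrac12\big(v\|a\|^2+\|x\|^2\big)\ge\tfrac13\sum_kv_k\|a+g_k(x)\|^2.\tag{7}$$
Here we used $\|a+g\|^2\le\frac32\|a\|^2+3\|g\|^2$.

Given all preceding variables, draw a centered Gaussian vector $(\vartheta,e_1,\dots,e_T)$, with $\vartheta\in\mathbb R^d$, such that $\langle a,\vartheta\rangle+\sum_tx_te_t$ has variance $\mathcal Q(a,x)$. The subtracted terms play the role of the imaginary noise in [Ste89]. Set
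$$\theta^\omega=\vartheta+\omega D_J,\qquad Y_t=\langle X_t,\vartheta+\ell_t(D_{j-1}-2\Delta_j)\rangle+e_t\quad(t\text{ in block }j).$$
On the event $\|\sum_{t\le n}G_tG_t^\top\|\le C_0n$, we have $T=n$, and the sign affects the data only through their order. On this event we use the same $\vartheta$ and the same rows for both signs.

**The martingale property.** Write $\varepsilon_t=Y_t-\langle X_t,\theta^\omega\rangle$. Direct substitution, with (6) for late rows in a regular block $j$, gives
$$\varepsilon_t=\begin{cases}e_t+\omega\sum_{k\ge j}\langle g_{tk},\Delta_k\rangle,&t\text{ early},\\[2pt]e_t-\frac\omega3\langle g_{tj},\Sigma_jD_j\rangle+\omega\sum_{k>j}\langle g_{tk},\Delta_k\rangle,&t\text{ late}.\end{cases}\tag{8}$$
The dependence on $\Delta_k$ for $k>j$ is the same in irregular blocks.

For $t$ in block $j$, let $k(t)=j-1$ if $t$ is early, and $k(t)=j$ if it is late. Let $\mathcal F_{t-1}$ contain:

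- the parameter $\theta^\omega$;
- the preceding rows and their labels;
- the numbers of early rows in blocks $1,\dots,j$;
- the vectors $\Delta_1,\dots,\Delta_{k(t)}$.

Let $\mathcal D_t$ be generated by the last two items and $(\ell_i,G_i)_{i\le t}$.

Work on the predictable event $\{t\le T\}$. An unrevealed $\Delta_k$, with $k>k(t)$, enters $\langle a,\theta^\omega\rangle+\sum_{i\le t}x_i\varepsilon_i$ only through $\omega\langle a+g_k(x),\Delta_k\rangle$. Integrating it out cancels the $k$-th negative term of $\mathcal Q$. Thus, given $\mathcal D_t$, the vector $(\theta^\omega,\varepsilon_1,\dots,\varepsilon_t)$ is Gaussian with covariance form
$$2v\|a\|^2+\|x\|^2-\sum_{k\le k(t)}v_k\|a+g_k(x)\|^2.\tag{9}$$
The conditional law of $U=(\theta^\omega,\varepsilon_1,\dots,\varepsilon_{t-1})$ does not involve $(\ell_t,G_t)$. Consequently, given $\mathcal F_{t-1}$, the vector $G_t$ is still uniform, and a late label is still uniform on $\{0,-\omega\}$ and independent of $G_t$.

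For an early row, $g_{tk}=0$ for all $k\le k(t)$. By (8) and (9), $\varepsilon_t$ is standard normal and independent of $(\mathcal F_{t-1},X_t)$.

For a late row in a regular block, define $\Gamma$ by $\Gamma^\top(a,x)=a+\sum_{i<t}x_ig_{ij}$. Let $\mathbf C=\operatorname{Cov}(U\mid\mathcal D_t)$. By (9), the covariance of $U$ with $\varepsilon_t$ is $-v_j\Gamma g_{tj}$. Given $(\mathcal F_{t-1},\ell_t,G_t)$, the error is therefore Gaussian with variance at most one and mean $\langle g_{tj},z_t\rangle$, where
$$z_t=-\tfrac\omega3\Sigma_jD_j-v_j\Gamma^\top\mathbf C^{-1}\big(U-\mathbb E[U\mid\mathcal D_t]\big)$$
is predictable. Averaging over the two labels gives
$$\mathbb E_{t-1}[X_t\varepsilon_t]=\Big(-\tfrac32\mathbf I+\tfrac32\Sigma_j\Sigma_j^{-1}\Big)z_t=0.$$

**Tails and conclusion.** By (7) and (9), $\mathbf C\succeq v_j\Gamma\Gamma^\top/3$. The second term of $z_t$ is thus centered Gaussian given $\mathcal D_t$, with covariance at most $3v_j\mathbf I\preceq(3c_0/n)\mathbf I$. For small $c_0$, its norm exceeds $1/2$ with probability at most $e^{-n}$. By (5), the first term has norm at most $1/2$ whenever $\|D_j\|\le3\delta b^j$.

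Stop at the first $t$ such that $t>T$, or $t$ is late in an irregular block, or $t$ is late and $\|z_t\|>1$. This decision is predictable. From that row onward, generate fresh standard Gaussian covariates and errors with parameter $\theta^\omega$.

Before stopping, the covariates and errors are conditionally sub-Gaussian with universal constants. The conditional second moment of $X_t$ is $\mathbf I$ or $(\mathbf I+\Sigma_j)/2$. Hence the stopped process belongs to $\mathcal P$, given $\theta^\omega$ in the unit ball.

With probability at least $0.9$, neither process stops and both parameters lie in that ball; here we use $\mathbb E\|\vartheta\|^2=vd\le c_0$. Finally, $\theta^+-\theta^-=2D_J$. By (4), Lemma 1 applies with $\eta=\delta/100$, and (5) proves part (a). ∎

#### 3.1.2 Proof of part (b)

**Construction.** Now set $v_j=\delta^23^{j-1}/d$, and choose $\delta$ so that $v_J=c_0/(Jn\sqrt d)$. Then
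$$\delta\ge c\,d^{1/4}n^{-1/2}e^{-CJ}.$$
Draw independent $\Delta_j^+,\Delta_j^-\sim N(0,v_j\mathbf I)$ and $\vartheta\sim N(0,\mathbf I/(16n))$. Keep $D_0=(\delta,0,\dots,0)$, and put
$$D_j=D_{j-1}+\Delta_j^++\Delta_j^-,\qquad\theta^\omega=\vartheta+\omega D_J.$$

Each row in block $j$ independently receives one of four equally likely types.

| Type | Normal vector | Shift $\phi_t$ |
|---|---|---|
| $0$ | $D_{j-1}$ | $\Delta_j^+-\Delta_j^-$ |
| $+$ | $D_{j-1}+\Delta_j^+$ | $-D_j$ |
| $-$ | $D_{j-1}+\Delta_j^-$ | $D_j$ |
| $*$ | $D_j$ | $0$ |

Let $X_t$ be the projection of a fresh standard Gaussian vector onto the hyperplane with the indicated normal. Let $Y_t=\langle X_t,\vartheta+\phi_t\rangle+\zeta_t$, with independent standard normal $\zeta_t$.

Under sign $\omega$, rows of types $0$ and $\omega$ are early, and the others are late. Reveal $\theta^\omega$ initially. Before the early rows of block $j$, reveal their number and $\Delta_j^\omega$. After them, reveal $\Delta_j^{-\omega}$. Call this sequential law $P_\omega$. The two orderings contain exactly the same rows in each block.

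**Conditioning of the design.** At each step,
$$\mathbb E_{t-1}X_tX_t^\top=\mathbf I-\tfrac12(uu^\top+u'u'^\top),$$
where $u,u'$ are the two possible unit normals. Its smallest eigenvalue is $(1-|\langle u,u'\rangle|)/2$.

The vectors $D_{j-1},\Delta_j^+,\Delta_j^-$ are nearly orthogonal and have nearly equal norms. By Gaussian concentration, with probability at least $1-CJe^{-cd}$, all the squared cosines are within $0.1$ of $1/2$ for early rows and of $2/3$ for late rows. All the smallest eigenvalues then exceed $1/20$.

**Comparison with a well-specified model.** The table gives
$$Y_t-\langle X_t,\theta^\omega\rangle=\zeta_t-\omega\big\langle X_t,\ D_J-D_j+2\Delta_j^{-\omega}\mathbf 1\{t\text{ early}\}\big\rangle.\tag{10}$$
Only unrevealed vectors appear in the second argument of this inner product. Stack them into $\Omega$. There are at most $2J$ of them, and their prior covariance satisfies $\mathbf V\preceq v_J\mathbf I$.

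Given the revealed vectors, types and covariates, the parameter and past errors are Gaussian linear observations of $\Omega$. Their information matrix $\mathcal I$ satisfies
$$\operatorname{tr}\mathcal I\le2J\Big(16nd+4\sum_{i<t}\|X_i\|^2\Big).$$
The posterior mean of $\Omega$ is centered, with covariance $\mathbf V-(\mathbf V^{-1}+\mathcal I)^{-1}\preceq\mathbf V\mathcal I\mathbf V$. Its expected squared norm is therefore at most $CJv_J^2nd$. It follows that, given the past and the new type and covariate, the error (10) is $N(\mu_t,1+\nu_t)$, where
$$\mathbb E\mu_t^2\le CJ^2v_J^2nd,\qquad0\le\nu_t\le CJv_J\|X_t\|^2.$$

Define $P'_\omega$ by replacing each of these conditional error laws by $N(0,1)$, keeping every other transition kernel of $P_\omega$. The chain rule and $d\le n$ give
$$\mathrm{KL}(P_\omega\,\|\,P'_\omega)\le\tfrac12\sum_t\mathbb E(\mu_t^2+\nu_t^2)\le CJ^2v_J^2n^2d=Cc_0^2.$$
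For small $c_0$, Pinsker's inequality lets us couple the two laws to agree with probability $0.99$.

Modify $P'_\omega$ by switching to standard Gaussian covariates whenever the eigenvalue bound is about to fail. Given $\theta^\omega$ in the unit ball, the resulting process belongs to $\mathcal P_G$. Both parameters lie in that ball with probability at least $0.99$, for large $d$ and small $c_0$. Equation (4) and Lemma 1 finish the proof. ∎

### 3.2 Proof of Theorem 2

Write $\rho=\sqrt{d/n}$ and $r=n^{-\kappa/4}$, and take $n$ large. We first show that each $\Psi_v$ has a small derivative near $\theta^*$. We then show that the jackknife converts its Taylor terms into martingale terms. These two facts control the recursion.

#### 3.2.1 Controlling the derivative

**Lemma 2.** *(a) For any time $t_0$, predictable $d\times d$ matrices with $\|U_t\|\le1$, and $x\ge0$,*
$$\mathbb P\Big(\Big\|\sum_{t>t_0}U_t^\top Q_t^\top Q_tU_t\Big\|>C(n+x)\ \Big|\ \mathcal F_{t_0}\Big)\le e^{-x}.$$

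*(b) With probability at least $1-n^{-3}$, every interval of length at least $n/\log^2n$ satisfies $\sup_\Theta\|\nabla h_I-\nabla H_I\|\le r$. On this event, any minimizer $\widehat\theta$ of $\|h_I\|$ over $\Theta$ satisfies $\|\widehat\theta-\theta^*\|\le4\|h_I(\theta^*)\|/\gamma$.*

The proof is in Appendix A.

**Lemma 3.** *On the event in Lemma 2(b), if $\|\widehat\theta_0-\theta^*\|\le r$, then*
$$\sup_{\|\theta-\theta^*\|\le r}\|\nabla\Psi_v(\theta)\|\le\lambda:=e^{-q/(8m^2)}+Cr.$$

*Proof.* By ($\sigma$-Tail), $\nabla H_t$ has norm at most $\sigma^2$ and is $C$-Lipschitz. Thus $\|A_{ki}\|\le2\sigma^2$. By ($\gamma$-Ident), the smallest singular value of $m^{-1}\sum_iA_{ki}$ is at least $\gamma-Cr\ge\gamma/2$.

Put $P_k=\sum_{i'<i}A_{ki'}^\top A_{ki}$. Then $\|P_k\|\le2m^2\sigma^4$, and our choice of $m$ gives
$$P_k+P_k^\top=\Big(\sum_iA_{ki}\Big)^\top\Big(\sum_iA_{ki}\Big)-\sum_iA_{ki}^\top A_{ki}\succeq4m\sigma^4\mathbf I.$$
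Therefore
$$\Big\|\mathbf I-\frac{a_k}{m\sigma^4}P_k\Big\|^2\le1-4a_k+4m^2a_k^2\le(1-a_k)^2.$$

Suppose $\|R_{k-1}\|\le\beta_{k-1}$. Then the weights in (3) have norm at most $2a_k\beta_{k-1}/\sigma^2\le4/(q\sigma^2)$, so none is replaced by zero. Hence $R_k=R_{k-1}(\mathbf I-a_kP_k/(m\sigma^4))$, and $\|R_k\|\le\beta_k$. By induction this holds for all $k$.

Each step with $a_k<1/(4m^2)$ decreases the positive sequence $\beta_k$ by $2/q$. There are fewer than $q/2$ such steps, so $\beta_q\le e^{-q/(8m^2)}$. Finally,
$$\nabla\Psi_v(\theta)=R_q+\sum_{k,i}W_{ki}\{\nabla h_{I_{ki}}(\theta)+A_{ki}\}.$$
Each expression in braces has norm at most $Cr$, and $\sum_{k,i}\|W_{ki}\|\le C$. ∎

#### 3.2.2 Controlling the martingale terms

Suppose $F(\theta^*+x)=\mathbf T[x,\dots,x]$, where $\mathbf T$ is symmetric and $k$-linear with $0\le k\le K$. The polarization identity states that
$$\mathcal JF(\theta^*+x_1,\dots,\theta^*+x_K)=\binom Kk^{-1}\sum_{i_1<\dots<i_k}\mathbf T[x_{i_1},\dots,x_{i_k}].\tag{11}$$
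To verify it, note that $|S|^K$ times the value of $F$ at the average over $S$ equals $\sum_{i_1,\dots,i_K\in S}\mathbf T[x_{i_1},\dots,x_{i_k}]$. Inclusion–exclusion retains exactly the tuples that are permutations. In particular, the coefficients of $\mathcal J$ sum to one.

Set $M_v=0$ at the leaves. At inner nodes, define
$$M_v=\Psi_v(\theta^*)-\theta^*+\sum_{k=1}^K\frac1{k!\binom Kk}\sum_{i_1<\dots<i_k}\nabla^k\Psi_v(\theta^*)[M_{vi_1},\dots,M_{vi_k}].\tag{12}$$
Let $\mathcal G_v$ be the information available just before segment $v$. The vector $M_v$ is measurable by the end of the subtree of $v$.

**Lemma 4.** *For every inner node, $\mathbb E[M_v\mid\mathcal G_v]=0$. For $p\ge2$ and every $\mathcal G_v$-measurable unit vector $u$,*
$$\mathbb E\big[|\langle u,M_v\rangle|^p\mid\mathcal G_v\big]^{1/p}\le C_pn^{-1/2}.$$
*In this norm, each term of order $k$ in (12) contributes at most $C_p\rho^{k-1}n^{-1/2}$.*

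*Proof.* We induct from the leaves, for all $p$ simultaneously. Moment norms in this proof are conditional on $\mathcal G_v$, and sums over $t$ run over segment $v$.

The term $\Psi_v(\theta^*)-\theta^*$ is a martingale sum. Its increments in direction $u$ have $L^p$ norm at most $C_p/n$. Burkholder's and Minkowski's inequalities give the required bound.

For $t$ in segment $v$, the matrix $Q_t$ is known before any child's subtree starts. Apply the induction hypothesis to its rows and use Minkowski's inequality:
$$\big\|\,\|Q_tM_{vi}\|\,\big\|_{L^p}\le C_pn^{-1/2}\big\|\,\|Q_t\|_{\rm F}\big\|_{L^p}\le C_p\rho.\tag{13}$$

Now consider a term of order $k$, and write its inner product with $u$ as $\langle g,M_{vi_k}\rangle$. Because of the depth-first ordering, $g$ is known before the subtree of $vi_k$ starts. By (2) and Cauchy–Schwarz,
$$\|g\|\le\mathbf 1\{k=1\}+\Big\|\sum_tQ_t^\top Q_t\Big\|^{1/2}\Big(\sum_t\|Q_tW_t^\top u\|^2\prod_{l<k}\|Q_tM_{vi_l}\|^2\Big)^{1/2}.$$
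Predictability gives $\|\,\|Q_tW_t^\top u\|\,\|_{L^p}\le C_p/n$. Lemma 2(a), (13) and Hölder's inequality now imply $\|\,\|g\|\,\|_{L^p}\le C_p\rho^{k-1}$.

Conditioning just before the subtree of $vi_k$ shows that $\langle g,M_{vi_k}\rangle$ has mean zero and
$$\|\langle g,M_{vi_k}\rangle\|_{L^p}\le C_pn^{-1/2}\big\|\,\|g\|\,\big\|_{L^p}.\tag{14}$$
This completes the induction. ∎

Summing over coordinates also gives $\|\,\|M_v\|\,\|_{L^p}\le C_p\rho$.

#### 3.2.3 Controlling the Taylor remainders

Suppose that all points $\theta^*+M_{vi}$ lie in $\Theta$. Expand $\Psi_v$ to degree $K=s-1$. By (11), (2) and Cauchy–Schwarz,
$$\big\|\mathcal J\Psi_v(\theta^*+M_{v1},\dots,\theta^*+M_{vK})-\theta^*-M_v\big\|\le E_v,\tag{15}$$
where
$$E_v=C\Big\|\sum_tW_tQ_t^\top Q_tW_t^\top\Big\|^{1/2}\Big(\sum_t\sum_{i=1}^K\|Q_tM_{vi}\|^{2s}\Big)^{1/2}.$$
By Lemma 2(a), the first factor has all moment norms of order $n^{-1/2}$. By (13), those of the second are of order $\sqrt n\rho^s$. Hence $\|E_v\|_{L^p}\le C_p\rho^s$.

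#### 3.2.4 Combining the bounds

Put $E_0=4\|h_{I_0}(\theta^*)\|/\gamma$. Burkholder's inequality, applied coordinatewise, gives $\|E_0\|_{L^p}\le C_p\rho$.

Let $\mathcal E$ be the event that Lemma 2(b) holds and that $E_0$, all $E_v$ and all $\|M_v\|$ are at most $n^{-\kappa/3}$. Since $\rho\le n^{-\kappa/2}$, Markov's inequality with a large fixed $p$ gives $\mathbb P(\mathcal E^c)\le n^{-2}$.

Write $b_v=\|\widetilde\theta_v-\theta^*-M_v\|$. On $\mathcal E$, the leaves satisfy $b_v\le E_0$. Lemma 3, (15) and the nonexpansiveness of projection give
$$b_v\le C\lambda\max_ib_{vi}+E_v.$$
The same induction gives $b_v\le Cn^{-\kappa/3}$, so all evaluation points stay within distance $r$ of $\theta^*$, as Lemma 3 requires. After $\Lambda$ levels, the children of the root satisfy
$$\|b_i\mathbf 1_{\mathcal E}\|_{L^2}\le C(\lambda^\Lambda\rho+\rho^s)\le C(\rho e^{-cq}+n^{-1}+\rho^s).\tag{16}$$

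Since $\tau$ is Lipschitz, replacing each $\widetilde\theta_i$ by $\theta^*+M_i$ in $\widehat\tau_{\rm ord}$ costs at most a constant times (16) on $\mathcal E$. Expand $\tau$ and use (11). The remainder has $L^2$ norm at most $C\rho^s$. Conditioning before the last factor bounds each multilinear term of order $k\ge2$ by $C\rho^{k-1}n^{-1/2}$. The linear term is
$$K^{-1}\sum_{i=1}^K\langle\nabla\tau(\theta^*),M_i\rangle.$$

Substitute (12) into this expression. The terms $\Psi_i(\theta^*)-\theta^*$ give exactly $S_n$, and $\|S_n\|_{L^p}\le C_pn^{-1/2}$. By Lemma 4, the terms of order at least two contribute at most $C\rho n^{-1/2}$.

For terms of order one, apply (14) with $g=\nabla\Psi_i(\theta^*)^\top\nabla\tau(\theta^*)$. This vector has norm at most $L\lambda$ on $\mathcal E$ and has a bounded fourth moment. These terms therefore contribute at most $Cn^{-1/2}(\lambda+n^{-1/2})$.

Finally, $|\widehat\tau_{\rm ord}-\tau(\theta^*)|\le C$ always, so $\mathcal E^c$ contributes at most $C/n$. Adding the bounds proves the theorem. ∎

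### 3.3 Proofs of the corollaries

**Corollary 1.** If $J\le Nm$, use the plug-in estimator on the whole sample. Its risk is at most $C\rho$ by Lemma 2(b). Otherwise apply Theorem 2 with
$$q=\min\big\{\lfloor(J-1)/(Nm)\rfloor,\ \lfloor(\log n)^{3/2}\rfloor\big\}.$$
If the second entry is the minimum, then $e^{-cq}\le1/n$ for large $n$. This proves the upper bound.

Theorem 1(a) gives the first and third terms of the lower bound. For the second we use the Gaussian shift bound of Koltchinskii and Zhilova [KZ21]: if $X\sim N(\theta,\mathbf I/n)$ and $d\le n$, then
$$\sup_{\|f\|_{C^s}\le1}\ \inf_{\widehat f}\ \sup_{\|\theta\|\le1}\mathbb E\{\widehat f(X)-f(\theta)\}^2\ge c_s(d/n)^s.$$
The $C^s$ norm here bounds the derivatives through order $s-1$ and the Lipschitz constant of the last one. By sufficiency, the bound applies to i.i.d. $N(\theta,\mathbf I)$ observations. These satisfy our conditions with $h(z,\theta)=z-\theta$ and $Q=\mathbf I$. ∎

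**Corollary 2.** Theorem 2 gives $T_n=\sqrt nS_n+o_P(1)$. Since the pilot precedes every segment, (2) gives
$$\big\|\langle\widehat w_t,h(Z_t,\widehat\theta_0)\rangle-\langle w_t,h(Z_t,\theta^*)\rangle\big\|_{L^2}\le C\rho/n.$$
Also, $n\sum_t\langle w_t,h(Z_t,\theta^*)\rangle^2-V_n$ is a martingale sum with $L^2$ norm $O(n^{-1/2})$. Thus $\widehat V-V_n\to0$ in probability.

The increments of $\sqrt nS_n$ have fourth moments $O(n^{-2})$, so the martingale central limit theorem [HH80, Corollary 3.1] proves (c). For (b), append $n$ conditionally independent Gaussian increments, each of variance $(\bar V-V_n)/n$. The total conditional variance is then $\bar V$. Apply the same theorem and replace $V_n$ by $\widehat V$.

For (a), the conditional sub-exponential bound gives, for $|x|\le n^{1/8}$,
$$\mathbb E\exp\{x\sqrt nS_n-x^2V_n/2\}\le\exp(C|x|^3/\sqrt n)=1+o(1).$$
Integrate the exponential against the standard normal density over this range. Since $\sqrt nS_n$ is tight, the integral differs by $o_P(1)$ from
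$$(1+\widehat V)^{-1/2}\exp\Big\{\frac{T_n^2}{2(1+\widehat V)}\Big\}.$$
The interval misses the target exactly when this quantity exceeds $1/\alpha$. Markov's inequality proves the coverage claim. ∎

### 3.4 Proof of Proposition 1

Let $Z_t=(a_t,\xi_t)$ and $h_i(Z_t,\theta)=\xi_{ti}-a_{ti}\theta_i$. Take $\theta^*=0$ and $\tau(\theta)=d^{-1/2}\sum_i\theta_i$. The $\xi_{ti}$ are independent standard normals. With $\eta=1/(20M)$, set
$$a_{ti}=1+\eta\sin U_{ti},\qquad U_{ti}=n^{-1/2}\Big(\sum_{l<t}\xi_{li}+\tfrac12\xi_{ti}+\xi'_{ti}\Big),$$
where the $\xi'_{ti}\sim N(0,n-t+3/4)$ are independent. Each $U_{ti}$ is standard normal. Since $a_{ti}\in[1/2,3/2]$, the conditions hold with $Q=\sqrt{3/2}\,\mathbf I$ and $\gamma=1/2$.

The refit is $\widehat\theta_i(p)=\sum_tp_t\xi_{ti}/\sum_tp_ta_{ti}$. Gaussian integration by parts gives
$$\mathbb E\widehat\theta_i(p)=-\frac\eta{\sqrt n}\sum_tp_t\Big(\sum_{l<t}p_l+\frac{p_t}2\Big)\,\mathbb E\frac{\cos U_{ti}}{(\sum_lp_la_{li})^2}.$$
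The weights in this sum total $1/2$ for every $p$, and each expectation is within $6\eta$ of $e^{-1/2}$. Thus all refits have the same leading bias. Their combination has absolute bias at least
$$\frac\eta2\sqrt{\frac dn}\,(e^{-1/2}-6\eta M)\ge\frac cM\sqrt{\frac dn}.\qquad∎$$

## 4 Discussion

Under the conditions of Section 2.1, and for $d\le n^{1-\kappa}$, an unknown sampling rule does not change the minimax rate for smooth functionals, provided the analyst keeps order $\log d$ consecutive blocks. With a bounded number of blocks, the worst-case error for one coordinate is of the same order as the plug-in error for the entire vector.

Several questions remain open. The constants in the exponents of Corollary 1 do not match. For well-specified Gaussian regression, our results determine the order of the number of blocks needed, but leave the risk at $J=1$ between $d^{1/4}/\sqrt n$ and $\sqrt{d/n}$.

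The ordered jackknife uses known bounds on $\sigma$ and $\gamma$. Its constants grow quickly with $s$ and $1/\kappa$, and we make no claim of efficiency. Proposition 1 rules out linear combinations of refits with bounded total weight, but not every method that calls only a solver. Finally, the conditional tail condition generally excludes autoregressions whose entire regressor vector is known one step ahead.

## Appendix A: Proof of Lemma 2

**Part (a).** For a fixed unit vector $u$, iterated conditioning gives
$$\mathbb E_{t_0}\exp\Big(\sum_{t>t_0}\|Q_tU_tu\|^2/\sigma^2\Big)\le2^n.$$
The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net has at most $9^d$ points. Markov's inequality, a union bound and $d\le n$ prove the claim.

**Part (b).** Fix $\theta$ and unit vectors $u,u'$. The variables
$$\langle u,\{\nabla h(Z_t,\theta)-\nabla H_t(\theta)\}u'\rangle$$
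are martingale differences with bounded conditional sub-exponential norms. By Bernstein's inequality, their average over $I$ exceeds $r/4$ in absolute value with probability at most $2e^{-c|I|r^2}$.

Take a union bound over all eligible intervals, two $1/4$-nets of the sphere, and an $n^{-3}$-net of $\Theta$. The logarithm of the number of events is $O(d\log n)$, whereas
$$|I|r^2\ge n^{1-\kappa/2}/\log^2n\gg d\log n.$$
So, with probability at least $1-n^{-4}$, the Jacobian deviation is at most $r/2$ at every net point.

By (2), $\nabla h(Z_t,\cdot)$ is $\|Q_t\|^3$-Lipschitz. Part (a) bounds all these constants by $Cn^{3/2}$ with probability at least $1-e^{-n}$. Since $\nabla H_t$ is $C$-Lipschitz, the deviation is at most $r$ throughout $\Theta$.

Integrate this bound along the segment from $\theta^*$ to $\theta$, and use $H_I(\theta^*)=0$ and ($\gamma$-Ident). For large $n$,
$$\|h_I(\theta)-h_I(\theta^*)\|\ge(\gamma-r)\|\theta-\theta^*\|\ge\tfrac\gamma2\|\theta-\theta^*\|.$$
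At a minimizer of $\|h_I\|$, the left side is at most $2\|h_I(\theta^*)\|$. ∎
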